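# A self-concordant Riccati barrier for robust controller synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramlich, Holicki, Scherer and Ebenbauer eliminate the Lyapunov matrix from Kalman-Yakubovich-Popov semi-definite programs (KYP-SDPs) and minimize a function built from the extremal solutions of a Riccati equation. For controllable systems, they prove that this function is convex and diverges at the boundary of the feasible set, which gives no bound on the number of Newton steps. We prove that it is self-concordant with a constant independent of all problem data, and we find the best constant. Doubling one term yields a standard self-concordant barrier with parameter $\nu=3n+m+r$, where $n$ is the state dimension, $m$ the input dimension and $r$ the size of the multiplier constraint. A modification has the same properties without controllability. As a result, path-following solves KYP-SDPs with a positive definite Lyapunov matrix in $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps in the $p$ multipliers alone. Each step needs one Riccati equation and $O(p)$ Lyapunov equations, instead of $O(p^2)$.

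## I. INTRODUCTION

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and consider the KYP-SDP

$$
\begin{aligned}
\underset{\lambda\in\mathbb R^p,\ P\in\mathbb S^n}{\text{minimize}}\quad & c^\top\lambda-\operatorname{tr}\Sigma P && \text{(1a)}\\
\text{s.t.}\quad & \Lambda(P)+M(\lambda)\prec0, && \text{(1b)}\\
& N(\lambda)\succ0, && \text{(1c)}\\
& P\succ0, && \text{(1d)}
\end{aligned}
$$

where

$$
\Lambda(P)=\begin{pmatrix}A^\top P+PA&PB\\B^\top P&0\end{pmatrix},\qquad M=\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix}.
$$

The data are $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $c\in\mathbb R^p$, $\Sigma\succeq0$, and the affine maps $M(\lambda)=M_0+\sum_i\lambda_iM_i\in\mathbb S^{n+m}$ and $N(\lambda)=N_0+\sum_i\lambda_iN_i\in\mathbb S^r$. Such programs arise in robustness analysis and, because of (1d), also in controller synthesis.

General interior point theory [2] solves (1) in a number of Newton steps proportional to $\sqrt{n+m+r}$, up to a logarithm. These steps involve the $n(n+1)/2$ entries of $P$ and cost $O(n^6)$ operations in a standard implementation. Cheaper steps are known when (1d) is absent, through reduced dual formulations and low-rank structure [3], [4], and for positive polynomial matrices [5].

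Other methods work with $\lambda$ alone. They include cutting plane methods [6] and the frequency domain barrier of Kao and Megretski [7], both for (1a)–(1c). The closest work is that of Gramlich, Holicki, Scherer and Ebenbauer [1], who include (1d) by means of a barrier formed from the extremal solutions of a Riccati equation. For controllable $(A,B)$, they prove that their reformulation is equivalent to (1), that the barrier is convex, and that it diverges at the boundary [1, Theorem 2.2, Lemma 4.2, Theorem 4.4]. To our knowledge, no polynomial iteration bound is known for the barriers of [1] or [7].

Such bounds usually come from self-concordance. One obtains a self-concordant barrier in $\lambda$ by minimizing the standard barrier over $P$, but evaluating it brings back the eliminated variables. Faybusovich [8] computed the universal barrier for cones generated by scalar Chebyshev systems, a class that does not cover (1). The works [9]–[11] derive self-concordance on epigraphs from operator convexity. They require a self-concordant barrier for the underlying domain, and in our setting that barrier is the missing piece.

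In this paper, we strengthen the barrier theorem of [1] to self-concordance with optimal constants. We also replace controllability by the weakest assumption under which the reformulation can be feasible. The proof continues the Riccati solution to complex data, following the Pick function method of Epstein [12] as used in [11]. It represents the barrier along a line by a density analogous to Krein's spectral shift function (see [13]). The new step is a lower bound on this density on the entire infeasible part of the line.

## II. PROBLEM STATEMENT

For invertible $R$, put

$$\tilde A=A-BR^{-1}S^\top,\qquad \tilde Q=Q-SR^{-1}S^\top,\qquad G=-BR^{-1}B^\top .$$

The Schur complement of (1b) and the closed-loop matrix are

$$F(P)=\tilde A^\top P+P\tilde A+\tilde Q+PGP,\qquad A_P=\tilde A+GP .$$

A symmetric solution of $F(P)=0$ is *anti-stabilizing* if all eigenvalues of $A_P$ have positive real part. Since $A_P=A-BK$ with $K=R^{-1}(PB+S)^\top$, such a solution can exist only if **$(-A,B)$ is stabilizable**. This is our only standing assumption on $(A,B)$.

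Let $\mathcal D$ be the set of $\lambda$ for which $R(\lambda)\prec0$ and an anti-stabilizing solution $P_+(\lambda)$ exists. The reformulation of [1] is

$$
\text{minimize } f(\lambda):=c^\top\lambda-\operatorname{tr}\Sigma P_+(\lambda)\quad\text{over}\quad \mathcal F:=\{\lambda\in\mathcal D: N(\lambda)\succ0,\ P_+(\lambda)\succ0\}. \tag{2}
$$

For $\lambda\in\mathcal D$, write $A_+=A_{P_+}$ and define $X$ and $H\succ0$ by

$$A_+X+XA_+^\top=G,\qquad A_+^\top H+HA_+=I. \tag{3}$$

The following facts are classical, cf. [14], [15] and [1, Lemmas 4.1 and 4.3]. We include a short proof in Section IV.

**Lemma 1.** *The inequality (1b) has a solution if and only if $\lambda\in\mathcal D$. In this case:*

1. *Every solution satisfies $P\prec P_+$, and $P_+-\rho H$ is a solution for all small $\rho>0$.*
2. *$X\succeq0$. If $(A,B)$ is controllable, then $X\succ0$ and $X^{-1}=\Delta:=P_+-P_-$, where $P_-$ is the stabilizing solution.*

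Hence (1) and (2) have the same optimal value, and $\mathcal F$ is the projection of the feasible set of (1) onto $\lambda$. In particular, $\mathcal F$ is open and convex.

Without controllability, $\Delta$ does not exist. We therefore introduce on $\mathcal F$ the matrix

$$\Delta_\gamma:=(X+\gamma P_+^{-1})^{-1}\succ0 .$$

Here $\gamma>0$, or $\gamma=0$ and $(A,B)$ is controllable, in which case $\Delta_0=\Delta$. For positive weights $a=(a_1,\dots,a_4)$ and $t\ge0$, define

$$
\begin{aligned}
\phi&=-a_1\log\det\Delta_\gamma-a_2\log\det P_+-a_3\log\det(-R)-a_4\log\det N,\\
v_t&=tf+\phi,\qquad \nu=(a_1+a_2)n+a_3m+a_4r .
\end{aligned}\tag{4}
$$

The function minimized in [1] is $v_t$ with $\gamma=0$ and $a=(1,1,1,1)$. Our two main results are proven in Section IV.

**Theorem 2 (Self-concordance).** *Suppose that*

$$a_1\ge2,\qquad a_2,a_3,a_4\ge1,\qquad \gamma\le\tfrac14 . \tag{5}$$

*Then the following hold for all $t\ge0$, $\lambda\in\mathcal F$ and $h\in\mathbb R^p$.*

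1. *$v_t$ is convex and tends to infinity along every sequence in $\mathcal F$ that converges to a boundary point. Its Hessian is positive definite if $\mathcal F$ contains no line.*
2. *For every $k\ge3$,*
$$|D^kv_t(\lambda)[h,\dots,h]|\le(k-1)!\,\big(D^2v_t(\lambda)[h,h]\big)^{k/2}. \tag{6}$$
3. *$(D\phi(\lambda)[h])^2\le\nu\,D^2\phi(\lambda)[h,h]$.*

For $k=3$, (6) is standard self-concordance. Thus $a=(2,1,1,1)$ gives a self-concordant barrier for $\mathcal F$ with parameter $3n+m+r$.

**Theorem 3 (Sharpness).**

1. *Let $\gamma=0$. If one of the four weight conditions in (5) fails, then (6) with $k=3$ and $t=0$ fails for some controllable instance.*
2. *The same is true for $a=(2,1,1,1)$ and every $\gamma>1/4$.*
3. *For all $n,m,r$ there is an instance for which every self-concordant barrier of $\mathcal F$ has parameter at least $n+m+r$.*

Twice the function of [1] has weights $(2,2,2,2)$. The two theorems therefore settle the question for the unmodified function as well.

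**Corollary 4.** *The function $v_t$ of [1] satisfies $|D^3v_t[h,h,h]|\le2\sqrt2\,(D^2v_t[h,h])^{3/2}$ for all $t\ge0$. No smaller constant is valid for all instances.*

## III. AN INTERIOR POINT METHOD FOR (2)

In this section and in Sections V and VI, we fix $a=(2,1,1,1)$ and $\gamma\le1/4$.

In [1], the Hessian is assembled from all second derivatives of $P_\pm$, which takes $p(p+3)$ Lyapunov equations. The standard adjoint method of differentiation avoids this. Put $\mathcal L(U)=A_+U+UA_+^\top$ and $\mathcal L^*(Y)=A_+^\top Y+YA_+$, and let $K$ be the gain of $P_+$. Define successively $Y$, $C$, $V$ and $U$ by

$$
\begin{aligned}
\mathcal L^*(Y)&=2\Delta_\gamma, & C&=XYBR^{-1},\\
V&=t\Sigma+P_+^{-1}+2\gamma P_+^{-1}\Delta_\gamma P_+^{-1},\qquad & \mathcal L(U)&=V-CB^\top-BC^\top .
\end{aligned}\tag{7}
$$

With $E=\binom{I}{-K}$ and $E_2=\binom0I$, let

$$\Gamma=EUE^\top+2ECE_2^\top+E_2\big(R^{-1}B^\top YBR^{-1}-R^{-1}\big)E_2^\top .$$

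**Theorem 5.** *The gradient of $v_t$ is given by*

$$\partial_iv_t=tc_i+\operatorname{tr}\Gamma M_i-\operatorname{tr}N^{-1}N_i. \tag{8}$$

*Gradient and Hessian can be computed from one Riccati equation, $4p+3$ Lyapunov equations with coefficient $A_+$ or $A_+^\top$, and $O(pd^3+p^2d^2)$ further operations, where $d=n+m+r$.*

*Proof.* The derivative of $F$ at $P_+$ is the invertible map $\mathcal L^*$, so $P_+$ is analytic in $\lambda$. Differentiating $F(P_+)=0$, as in [1, Theorem 3.1], and differentiating (3) gives

$$
\begin{aligned}
\mathcal L^*(\partial_iP_+)&=-E^\top M_iE,\qquad \partial_iK=R^{-1}(B^\top\partial_iP_++E_2^\top M_iE),\\
\mathcal L(\partial_iX)&=BR^{-1}R_iR^{-1}B^\top+B(\partial_iK)X+X(\partial_iK)^\top B^\top ,
\end{aligned}\tag{9}
$$

where $R_i=E_2^\top M_iE_2$. By (4),

$$\partial_iv_t=tc_i+2\operatorname{tr}\Delta_\gamma\partial_iX-\operatorname{tr}V\partial_iP_+-\operatorname{tr}R^{-1}R_i-\operatorname{tr}N^{-1}N_i .$$

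The second term equals

$$\operatorname{tr}Y\mathcal L(\partial_iX)=\operatorname{tr}R^{-1}B^\top YBR^{-1}R_i+2\operatorname{tr}C(B^\top\partial_iP_++E_2^\top M_iE).$$

The terms containing $\partial_iP_+$ now add up to $-\operatorname{tr}\mathcal L(U)\partial_iP_+=\operatorname{tr}UE^\top M_iE$. This proves (8), using three Lyapunov equations for $X$, $Y$ and $U$.

Column $j$ of the Hessian requires $\partial_j\Gamma$. We obtain $\partial_jP_+$ and $\partial_jX$ from (9), and then $\partial_jY$ and $\partial_jU$ by differentiating (7). This takes four Lyapunov equations and a fixed number of matrix products. Each of the $p^2$ entries then costs $O(d^2)$. ∎

Let $\delta_t(\lambda)=(\nabla v_t^\top(\nabla^2v_t)^{-1}\nabla v_t)^{1/2}$ denote the Newton decrement.

> **Algorithm 1 (Solver for (1)).**
>
> **Input:** $\varepsilon>0$, $t=t_0>0$, $\lambda=\lambda^0\in\mathcal F$.
>
> 1. While $\delta_t(\lambda)>1/9$, set $\lambda\leftarrow\lambda-(1+\delta_t(\lambda))^{-1}(\nabla^2v_t)^{-1}\nabla v_t$.
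> 2. While $t<2\nu/\varepsilon$, set $t\leftarrow\big(1+\frac1{8\sqrt\nu}\big)t$ and then $\lambda\leftarrow\lambda-(\nabla^2v_t)^{-1}\nabla v_t$.
> 3. Set $\rho=\big(2\operatorname{tr}HGH+2\operatorname{tr}P_+^{-1}H+4\varepsilon^{-1}\operatorname{tr}\Sigma H\big)^{-1}$.
>
> **Return** $(\lambda,\ P_+-\rho H)$.

**Remark 6 (Initial points).** Like the method of [1], Algorithm 1 starts from a feasible point. The auxiliary problem proposed in [1, Remark 3.2] for finding one is again of the form (1), so Theorem 2 applies to it too.

## IV. SELF-CONCORDANCE AND SHARPNESS OF THE BARRIER

We now allow $M$ and $P$ to be complex symmetric. The definitions of $F$, $G$ and $A_P$ keep the transpose $\top$, while $*$ denotes the conjugate transpose. We write $\operatorname{Im}W=(W-W^*)/(2i)$ and $\mathbb C_+=\{w:\operatorname{Im}w>0\}$.

Two elementary facts will be used repeatedly. First, for symmetric $P_1,P_2$,

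$$F(P_1)-F(P_2)=A_{P_1}^\top(P_1-P_2)+(P_1-P_2)A_{P_2}. \tag{10}$$

Hence there is at most one anti-stabilizing solution. By the implicit function theorem, it persists under small complex perturbations of $M$ and depends holomorphically on $M$. Second, the equations are homogeneous: replacing $M$ by $zM$ with $z\in\mathbb C\setminus\{0\}$ replaces $(P_+,A_+,X)$ by $(zP_+,A_+,X/z)$.

**Lemma 7.** *Let $M$ be complex symmetric and let $P_0\in\mathbb S^n$ satisfy $\Lambda(P_0)+\operatorname{Im}M\prec0$. Then $R$ is invertible, an anti-stabilizing solution $P$ exists, and $\operatorname{Im}P\succ P_0$. The solution of $A_PX+XA_P^\top=G$ satisfies $\operatorname{Im}X\preceq0$, with strict inequality if $(A,B)$ is controllable.*

*Proof.* Since $\operatorname{Im}R\prec0$, the matrix $R$ is invertible. Consider the Hamiltonian system

$$\frac{d}{d\tau}\binom xy=\mathcal H\binom xy,\qquad\mathcal H=\begin{pmatrix}\tilde A&G\\-\tilde Q&-\tilde A^\top\end{pmatrix}.$$

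With $u=-R^{-1}(S^\top x+B^\top y)$, it reads $\dot x=Ax+Bu$ and $\dot y=-A^\top y-Qx-Su$. For $e=\operatorname{Im}(x^*y)-x^*P_0x$, we obtain

$$\dot e=-\binom xu^*\big(\Lambda(P_0)+\operatorname{Im}M\big)\binom xu\ge0 .$$

If $e$ is constant on an interval, then on that interval

$$x=0,\qquad u=0,\qquad\dot y=-A^\top y,\qquad B^\top y=0. \tag{11}$$

Since $(-A,B)$ is stabilizable, every nonzero solution of (11) on $(-\infty,0]$ is unbounded. An imaginary eigenvalue of $\mathcal H$ would give a nonzero bounded solution with constant $e$, so there is none. As $\mathcal H$ is similar to $-\mathcal H^\top$, its anti-stable subspace has dimension $n$.

A nonzero solution in this subspace decays as $\tau\to-\infty$. Its function $e$ is therefore not constant on $(-\infty,0]$, and $e(0)>0$. In particular $x(0)\ne0$, so the subspace is the graph $y=Px$ of a matrix $P$. Invariance gives $F(P)=0$ with $A_P$ anti-stable. Subtracting the transposed equation yields $A_P^\top(P-P^\top)+(P-P^\top)A_P=0$, so $P=P^\top$. The inequality $e(0)>0$ now says that $\operatorname{Im}P\succ P_0$.

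In the coordinates $x$ and $\eta=Px-y$, the system becomes $\dot x=A_Px-G\eta$, $\dot\eta=-A_P^\top\eta$. The subspace $x=X\eta$ is invariant, and solutions in it decay as $\tau\to+\infty$. For such a solution we have, at time zero,

$$0\ge e(0)=x^*(\operatorname{Im}P-P_0)x+\eta^*(\operatorname{Im}X)\eta\ge\eta^*(\operatorname{Im}X)\eta .$$

Thus $\operatorname{Im}X\preceq0$. If the right-hand side vanishes, then $e=0$ on $[0,\infty)$ and (11) holds there. For controllable $(A,B)$ this forces $y=0$, and hence $\eta=0$. ∎

*Proof of Lemma 1.* Let $P_0$ solve (1b), so that $R\prec0$. Apply Lemma 7 to $iM(\lambda)$ and divide the solution by $i$. This gives an anti-stabilizing solution $P_+$ for $M(\lambda)$, which is real by uniqueness. The lemma also gives $P_+\succ P_0$ and $X\succeq0$, with $X\succ0$ in the controllable case.

Conversely, let $\lambda\in\mathcal D$. For symmetric $D$ we have $F(P_+-D)=-A_+^\top D-DA_++DGD$. In particular,

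$$F(P_+-\rho H)=-\rho I+\rho^2HGH, \tag{12}$$

which is negative definite for small $\rho>0$. A Schur complement gives (1b). Finally, if $X\succ0$, then $D=X^{-1}$ gives a solution of the Riccati equation with the stable closed-loop matrix $-XA_+^\top X^{-1}$. ∎

If $\operatorname{Im}W\succ0$, all eigenvalues of $W$ lie in $\mathbb C_+$. We define $\log\det W$ as the sum of their principal logarithms, which is holomorphic in $W$. For a matrix of size $k$, its imaginary part $\arg\det W$ lies in $(0,k\pi)$.

**Lemma 8.** *If $\operatorname{Im}W\succ0$ and $y\ne0$, then $\arg\det W\ge\arg(y^*Wy)$ and $\arg\det W\ge-\arg(y^*W^{-1}y)$.*

*Proof.* The scalar case is trivial. Otherwise, after scaling $y$ and a unitary change of basis, let $y$ be the first unit vector. The Schur complement $W'$ of $W_{11}$ satisfies $z^*W'z=\tilde z^*W\tilde z$ for $\tilde z=(-W_{11}^{-1}W_{12}z,\ z)$, so $\operatorname{Im}W'\succ0$. The continuous function $\arg\det W-\arg W_{11}-\arg\det W'$ takes values in $2\pi\mathbb Z$ on the convex set $\{\operatorname{Im}W\succ0\}$. It vanishes at $iI$, and hence everywhere. This proves the first inequality. The second is the first one applied to the vector $W^{-1}y$. ∎

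Next, we restrict the barrier to a line. Fix $\lambda\in\mathcal F$ and $h\in\mathbb R^p$. Since $\mathcal F$ is open and convex, the set

$$\mathcal I=\{0\}\cup\{\theta\in\mathbb R\setminus\{0\}:\lambda+h/\theta\notin\mathcal F\}$$

is a compact interval $[\ell_-,\ell_+]$. Moreover, $\lambda+sh\in\mathcal F$ if and only if $1-s\theta>0$ for all $\theta\in\mathcal I$.

We use three standard facts about holomorphic functions on $\mathbb C_+$, see [16].

- **(F1)** A bounded harmonic function has vertical boundary limits almost everywhere and is their Poisson integral.
- **(F2)** Suppose that $\operatorname{Im}g\ge0$ and that $g$ extends holomorphically, with real values, across $\mathbb R\setminus\mathcal I$. Then $g(w)=b_0+b_1w+\int_{\mathcal I}(\theta-w)^{-1}d\mu(\theta)$ with real $b_0,b_1$ and a finite measure $\mu\ge0$.
- **(F3)** The quotients of bounded holomorphic functions form a field that contains every holomorphic map $\mathbb C_+\to\mathbb C_+$. Each nonzero element has finite, nonzero vertical boundary limits almost everywhere.

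**Lemma 9.** *There are a finite measure $\mu\ge0$ and a measurable function $\xi$ on $\mathcal I$, with $0\le\xi(\theta)\operatorname{sign}\theta\le\nu$, such that whenever $\lambda+sh\in\mathcal F$,*

$$\phi(\lambda+sh)=\phi(\lambda)+\int_{\mathcal I}\frac{s\,\xi(\theta)}{1-s\theta}\,d\theta, \tag{13}$$

$$f(\lambda+sh)=f(\lambda)+sDf(\lambda)[h]+\int_{\mathcal I}\frac{s^2}{1-s\theta}\,d\mu(\theta). \tag{14}$$

*Proof.* By Lemma 1, (1b) has a solution $P_0\succ0$. For $w\in\mathbb C$, put

$$\hat M(w)=wM(\lambda)+\sum_ih_iM_i,\qquad\hat N(w)=wN(\lambda)+\sum_ih_iN_i .$$

For $w\in\mathbb C_+$, Lemma 7 applies to $\hat M(w)$ and $(\operatorname{Im}w)P_0$. It yields holomorphic functions $\hat P$ and $\hat X$ with $\operatorname{Im}\hat P\succ0$ and $\operatorname{Im}(\hat X+\gamma\hat P^{-1})\prec0$. Hence the four matrices

$$W_1=(\hat X+\gamma\hat P^{-1})^{-1},\qquad W_2=\hat P,\qquad W_3=-\hat R,\qquad W_4=\hat N$$

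have positive definite imaginary part. Define

$$\Phi(w)=\phi(\lambda)+\sum_{j=1}^4a_j\log\det W_j(w)-\nu\log w .$$

The harmonic function $\operatorname{Im}\Phi$ lies between $-\nu\arg w$ and $\nu(\pi-\arg w)$. Let $\pi\xi$ be its boundary function from (F1). Then $0\le\xi(\theta)\operatorname{sign}\theta\le\nu$.

Let $w\in\mathbb C_+$ be close to $\infty$ or to a point of $\mathbb R\setminus\mathcal I$. By homogeneity and uniqueness, the matrices $W_j(w)/w$ are the local holomorphic extensions of $\Delta_\gamma$, $P_+$, $-R$ and $N$, evaluated at $\lambda+h/w$. Principal logarithms satisfy $\log z-\log w=\log(z/w)$ for $z,w\in\mathbb C_+$. For such $w$ we therefore have

$$\Phi(w)=\phi(\lambda)-\phi(\lambda+h/w).$$

Thus $\xi=0$ outside $\mathcal I$ and $\Phi(\infty)=0$. By (F1), $\Phi(w)$ and $\int_{\mathcal I}\xi(\theta)(\theta-w)^{-1}d\theta$ have the same imaginary part. Both vanish at infinity, so they are equal. Letting $w\to1/s$ gives (13).

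Likewise, $g(w)=\operatorname{tr}\Sigma\hat P(w)$ satisfies the assumptions of (F2) and equals $w\operatorname{tr}\Sigma P_+(\lambda+h/w)$ on $\mathbb R\setminus\mathcal I$. Evaluating $-s\,g(1/s)$ gives (14). ∎

Lemma 9 gives convexity for all positive weights. Self-concordance rests on the following lower bound, which is the only place where (5) is used.

**Lemma 10.** *If (5) holds, then $|\xi|\ge1$ almost everywhere on $\mathcal I$.*

*Proof.* Replacing $h$ by $-h$ replaces $\xi(\theta)$ by $-\xi(-\theta)$, because (13) determines all moments of $\xi$. It therefore suffices to consider $\theta\in\mathcal I$ with $\theta>0$. All limits below are taken for $w=\theta+i\epsilon$ with $\epsilon\downarrow0$. For almost every such $\theta$,

$$\pi\xi(\theta)=\lim\sum_{j=1}^4a_j\arg\det W_j(w), \tag{15}$$

and every summand is positive.

For real $z\ne0$, the function $z^\top\hat Pz$ maps $\mathbb C_+$ into itself. By polarization, the entries of $\hat P$ belong to the field in (F3). So do the functions

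$$\det\hat R,\qquad\det\hat N,\qquad\det\hat P,\qquad\det(A_{\hat P}\otimes I+I\otimes A_{\hat P}),$$

none of which vanishes on $\mathbb C_+$. After discarding a null set of $\theta$, we may thus assume the following:

- $\hat R(\theta)$ and $\hat N(\theta)$ are invertible.
- $\hat P(w)$ converges to an invertible symmetric matrix $P$, which solves the Riccati equation for the *real* data $\hat M(\theta)=\theta M(\lambda+h/\theta)$.
- The eigenvalues of $A_P$ lie in the closed right half-plane, and the map $T\mapsto A_PT+TA_P^\top$ is invertible.

In the rest of this proof, $G$ and $A_P$ refer to the data $\hat M(\theta)$. By the last property, $\hat X(w)$ converges to the solution $X$ of $A_PX+XA_P^\top=G$. The matrix $J=\operatorname{Im}P$ is real and positive semi-definite. We distinguish three cases.

*Case 1: $-\hat R(\theta)$ or $\hat N(\theta)$ is not positive definite.* This matrix then has a negative eigenvalue. Lemma 8, applied with a corresponding eigenvector, gives $\liminf\arg\det W_j\ge\pi$ for $j=3$ or $j=4$. By (15), $\xi(\theta)\ge1$.

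*Case 2: Case 1 does not apply and $J=0$.* Then $A_P$ is real. It has no imaginary eigenvalue, since such an eigenvalue and its conjugate would make the Lyapunov map singular. Hence $\lambda+h/\theta\in\mathcal D$, with anti-stabilizing solution $P/\theta$. This point satisfies (1c) but does not belong to $\mathcal F$, so the invertible matrix $P$ has a negative eigenvalue. As in Case 1, $\liminf\arg\det W_2\ge\pi$ and $\xi(\theta)\ge1$.

*Case 3: $J\ne0$.* Since the data are real, $\bar P$ is a second solution of the Riccati equation. Put $D=P-\bar P=2iJ$, so that $A_{\bar P}=A_P-GD$. By (10) and its transpose,

$$A_P^\top D+DA_{\bar P}=0,\qquad A_{\bar P}^\top D+DA_P=0 .$$

It follows that

$$
\begin{aligned}
A_{\bar P}^\top(DXD)+(DXD)A_{\bar P}&=-D(A_PX+XA_P^\top)D=-DGD,\\
A_{\bar P}^\top D+DA_{\bar P}&=D(A_{\bar P}-A_P)=-DGD .
\end{aligned}
$$

The Lyapunov map of $A_{\bar P}=\overline{A_P}$ is invertible. Therefore $DXD=D$, that is,

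$$JXJ=-\tfrac i2J. \tag{16}$$

Choose a real vector $z$ with $z^\top Jz=1$. Put $y=Jz$, $q=P^{-1}y$ and $\omega=y^\top P^{-1}y$. Then $\omega=q^*P^*q$, so $\operatorname{Im}\omega=-q^*Jq$. Also $\omega=z^\top Jq$, and the Cauchy–Schwarz inequality gives

$$|\omega|^2\le q^*Jq=-\operatorname{Im}\omega .$$

If $\omega\ne0$, this means that $\omega=|\omega|e^{-i\alpha}$ with $\alpha\in(0,\pi)$ and $|\omega|\le\sin\alpha\le\alpha$. The second inequality of Lemma 8 then gives

$$\liminf\arg\det W_2\ge|\omega|, \tag{17}$$

which holds trivially for $\omega=0$ as well.

By (16), $y^\top W_1(w)^{-1}y$ converges to $\zeta=-i/2+\gamma\omega$. We have $\operatorname{Im}\zeta\le-1/2$ and $|\operatorname{Re}\zeta|\le\gamma|\omega|$. Another application of Lemma 8 gives

$$\liminf\arg\det W_1\ge-\arg\zeta\ge\frac\pi2-\arctan(2\gamma|\omega|)\ge\frac\pi2-2\gamma|\omega|. \tag{18}$$

Combining (5), (15), (17) and (18), we obtain $\pi\xi(\theta)\ge\pi+(1-4\gamma)|\omega|\ge\pi$. ∎

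Identity (16) explains the weight 2. Where the Riccati solution is no longer real, it guarantees that $\Delta$ has a phase of at least $\pi/2$, whereas a violated linear matrix inequality contributes $\pi$.

*Proof of Theorem 2.* Let $d\sigma=\theta\xi(\theta)\,d\theta+t\,d\mu$. Since $s/(1-s\theta)=s+s^2\theta/(1-s\theta)$, Lemmas 9 and 10 give

$$v_t(\lambda+sh)=v_t(\lambda)+sDv_t(\lambda)[h]+\int_{\mathcal I}\frac{s^2}{1-s\theta}\,d\sigma(\theta),\qquad d\sigma\ge|\theta|\,d\theta\ \text{ on }\mathcal I. \tag{19}$$

In particular, $D^kv_t(\lambda)[h,\dots,h]=k!\int\theta^{k-2}d\sigma$ for $k\ge2$.

1) The second derivative $\kappa:=2\sigma(\mathcal I)$ is at least $\ell_-^2+\ell_+^2$. So $v_t$ is convex, and $\kappa=0$ is possible only if $\lambda+\mathbb Rh\subset\mathcal F$.

Let $\bar\lambda$ be a boundary point and take $h=\bar\lambda-\lambda$. Then $\ell_+=1$, and the integral in (19) is at least $-s-\log(1-s)$, which diverges as $s\uparrow1$. For a convex function, the limit along a segment from an interior point of the domain equals the value of the lower semicontinuous hull at the endpoint [17, Theorem 7.5]. Hence $v_t\to\infty$ along every sequence that converges to $\bar\lambda$.

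2) After possibly replacing $h$ by $-h$, we have $\ell:=\ell_+\ge|\ell_-|$. By (19), $\sigma$ is the sum of the measure $\theta\,d\theta$ on $[0,\ell]$ and a nonnegative measure on $[-\ell,\ell]$ of mass $(\kappa-\ell^2)/2$. Therefore

$$k!\left|\int\theta^{k-2}d\sigma\right|\le(k-1)!\Big(\ell^k+\frac k2\,\ell^{k-2}(\kappa-\ell^2)\Big)\le(k-1)!\,\kappa^{k/2}.$$

The last step holds because the convex function $\kappa\mapsto\kappa^{k/2}$ lies above its tangent at $\ell^2$.

3) Let $m_+$ and $m_-$ be the integrals of $|\xi|$ over the positive and negative half-lines. By (13), $D\phi(\lambda)[h]=m_+-m_-$. Among densities on $[0,\infty)$ that are bounded by $\nu$ and have mass $m_\pm$, the first moment is smallest for the density $\nu$ on $[0,m_\pm/\nu]$. Hence

$$D^2\phi(\lambda)[h,h]=2\int\theta\xi(\theta)\,d\theta\ge\frac{m_+^2+m_-^2}{\nu}\ge\frac{(m_+-m_-)^2}{\nu}.\qquad∎$$

*Proof of Theorem 3.* For 1) and 2), take $n=p=1$ and $A=0$. Unless stated otherwise, let $B=1$, $R=-1$ and $N=1$, so that $F(P)=Q+(P+S)^2$.

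For $Q=-\lambda$ and $S=-1$, we get $\mathcal F=(0,\infty)$, $P_+=1+\sqrt\lambda$ and $X=1/(2\sqrt\lambda)$. Near zero,

$$\phi=\text{const}-\frac{a_1}2\log\lambda+\beta\sqrt\lambda+O(\lambda),\qquad\beta=2\gamma a_1-a_2,$$

where the remainder is a convergent power series in $\sqrt\lambda$. Termwise differentiation gives

$$\frac{|\phi'''|}{2(\phi'')^{3/2}}=\sqrt{\frac2{a_1}}\left(1+\frac{3\beta}{8a_1}\sqrt\lambda+O(\lambda)\right).$$

For small $\lambda$, this exceeds one if $a_1<2$. It also exceeds one if $a=(2,1,1,1)$ and $\gamma>1/4$.

For the other weights, let $\gamma=0$ and $Q=-1$, and consider the following instances:

- $j=2$: $S=1-\lambda$, which gives $P_+=\lambda$ and $\Delta=2$.
- $j=3$: $B=(1\ \ 0)$, $S=0$ and $R=-\operatorname{diag}(1,\lambda)$.
- $j=4$: $S=0$ and $N=\lambda$.

In each of them $\phi=\text{const}-a_j\log\lambda$, and (6) with $k=3$ requires $a_j\ge1$.

For 3), let $A$ be anti-stable and $M=-\Lambda(T)+\operatorname{diag}(0,R)$. Take $T$, $-R$ and $N$ diagonal, with their $n+m+r$ diagonal entries as the variables. Then $P_+=T$, and $\mathcal F$ is the positive orthant. Every self-concordant barrier for it has parameter at least $n+m+r$ [2, Proposition 2.3.6]. ∎

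## V. ON THE COMPLEXITY OF ALGORITHM 1

**Theorem 11.** *Suppose that $\mathcal F$ contains no line and that $v_{t_0}$ is bounded below. Let $\nu=3n+m+r$ and $0<\varepsilon\le2\nu/t_0$. Then Algorithm 1 returns a feasible point of (1) whose cost is within $\varepsilon$ of the optimal value. The number of Newton steps is at most*

$$174\,\big(v_{t_0}(\lambda^0)-\inf v_{t_0}\big)+\left\lceil9\sqrt\nu\,\log\frac{2\nu}{t_0\varepsilon}\right\rceil .$$

*Proof.* We adapt the usual short-step analysis to the nonlinear cost $f$. Let $\|\cdot\|_\lambda$ be the norm defined by $\nabla^2v_t(\lambda)$, and let $\delta=\delta_t(\lambda)$. By Theorem 2, the following results of [18, Sections 4.1 and 4.2] apply.

- The damped step stays in $\mathcal F$ and decreases $v_t$ by at least $\delta-\log(1+\delta)$.
- If $\delta<1$, the full step stays in $\mathcal F$, and the new decrement is at most $\delta^2/(1-\delta)^2$.
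- If $\delta\le1/9$, then $v_t$ has a minimizer $\lambda_t$, with $\|\lambda-\lambda_t\|_\lambda\le1/8$ and $\|\lambda-\lambda_t\|_{\lambda_t}\le1/7$.
- $\nabla\phi(\lambda)^\top(\lambda'-\lambda)\le\nu$ for all $\lambda,\lambda'\in\mathcal F$.

Since $1/9-\log(10/9)>1/174$, the first fact bounds the length of the first loop.

For the second loop, let $\alpha=1/(8\sqrt\nu)$ and $t'=(1+\alpha)t$. Then $\nabla v_{t'}=(1+\alpha)\nabla v_t-\alpha\nabla\phi$. Since $f$ is convex by (14), we also have $\nabla^2v_{t'}\succeq\nabla^2v_t\succeq\nabla^2\phi$. Thus $\delta_t\le1/9$ and part 3) of Theorem 2 imply

$$\delta_{t'}\le(1+\alpha)/9+\alpha\sqrt\nu\le1/4,$$

and one full step restores $\delta_{t'}\le1/9$. The bound on the number of steps follows from $\log(1+\alpha)\ge1/(9\sqrt\nu)$.

At termination, convexity and $t\nabla f(\lambda_t)=-\nabla\phi(\lambda_t)$ give $t(f(\lambda_t)-\inf_{\mathcal F}f)\le\nu$. Convexity of $v_t$ and $\phi$ gives

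$$t\big(f(\lambda)-f(\lambda_t)\big)\le\nabla v_t(\lambda)^\top(\lambda-\lambda_t)+\nabla\phi(\lambda_t)^\top(\lambda_t-\lambda)\le\frac1{72}+\frac{\sqrt\nu}7 .$$

Hence $f(\lambda)-\inf_{\mathcal F}f\le1.2\,\nu/t\le0.6\,\varepsilon$. By (12) and the choice of $\rho$, the matrix $P=P_+-\rho H$ satisfies $F(P)\preceq-\frac\rho2I$ and $P\succeq\frac12P_+$. So $(\lambda,P)$ is feasible for (1), and its cost is at most $f(\lambda)+\varepsilon/4$. ∎

As in [1], we assume exact arithmetic and count $O(n^3)$ operations for a Riccati or Lyapunov equation. If $\mathcal F$ contains no line, then $p\le d^2$, so solving the Newton system costs $O(p^2d^2)$. By Theorem 5, one step costs $O(pd^3+p^2d^2)$, compared with $\Theta(p^2n^3)$ for the Lyapunov equations alone in [1]. The path-following phase therefore takes

$$O\Big(\sqrt d\,(pd^3+p^2d^2)\,\Big(1+\log\frac{2\nu}{t_0\varepsilon}\Big)\Big)$$

operations. This is the classical interior point bound for a dense SDP of size $d$ in only $p$ variables, so the entries of $P$ affect only the constant. Cutting plane methods obey bounds of a different kind, with a number of oracle calls governed by $p$, and we do not claim to improve on those.

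**Remark 12 (Long steps).** The update $t\leftarrow10t$ with exact line search, as used in [1], is covered too. If $\delta_t(\lambda)\le1/9$, the estimates above give

$$v_{10t}(\lambda)-\inf v_{10t}\le\big(v_t(\lambda)-\inf v_t\big)+9t\big(f(\lambda)-\inf f\big)\le11\nu .$$

Exact line search decreases $v_{10t}$ at least as much as the damped step, so $O(\nu)$ Newton steps restore $\delta_{10t}\le1/9$. The argument holds for all weights satisfying (5). It thus applies to twice the function of [1], which has the same Newton directions as that function.

## VI. APPLICATION EXAMPLE: ROBUST STATE FEEDBACK DESIGN

Consider the robust LQR problem of [1, Section VI] for a plant with $n$ states, system matrix $\mathcal A$, and an uncertainty channel with output matrix $\mathcal C\in\mathbb R^{l\times n}$. It is an instance of (1) with $A=\mathcal A^\top$, $B=(I\ \ \mathcal C^\top)$, $c=0$ and $\Sigma=I$. The pair $(A,B)$ is controllable and $m=n+l$, so every $\gamma\in[0,1/4]$ is admissible.

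For $p\le n$ uncertain actuators with diagonal multipliers, we have $l=p$ and can take $N(\lambda)=\operatorname{diag}(\lambda)$. Then $\mathcal F$ contains no line and $\nu=4n+2p$. After centering, Algorithm 1 finds an $\varepsilon$-optimal certificate in $O(\sqrt n\log(n/(t_0\varepsilon)))$ Newton steps of cost $O(pn^3)$ each. The constants do not depend on the damping of the plant or on how close the Hamiltonian eigenvalues come to the imaginary axis.

## VII. CONCLUSION

The Riccati barrier of [1] is self-concordant, and $(2,1,1,1)$ are the smallest weights that make it a standard self-concordant barrier for all data. Replacing $\Delta$ by $\Delta_\gamma$ with $0<\gamma\le1/4$ extends the result to every system for which the Riccati reformulation can be feasible. The barrier parameter is within a factor of three of the best possible in the worst case. Eliminating the Lyapunov matrix thus preserves the order of the standard interior point iteration bound, while each step needs only linearly many Lyapunov equations. We have not analyzed the effect of rounding errors.
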